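# Slightly Perturbed Class Probability Trees Are Hard to Learn, Assuming Near-Exponential Hardness of Noisy Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves a negative result for U-learnability, the model of Muggleton and Page in which the target is drawn from a prior and the examples from a distribution independent of it. The priors considered start from an unknown class probability tree of depth at most $\log_2 n$ and add independent noise of magnitude $n^{-a}$ to every leaf, for any fixed $0<a\le1$. This perturbation makes the usual hard instances easy.

We show that, if all example distributions are allowed, no polynomial-time learner predicts such trees with a constant advantage over guessing. The assumption is that parity with constant noise in dimension $N$ cannot be distinguished from random in time $2^{N^{1-\delta}}$ for any $\delta>0$. Under the same assumption, no polynomial-time statistical query algorithm learns Boolean trees of depth $\log_2 n$ under all distributions, even when each leaf label is flipped with probability $0.49$. In both results the example distribution is fixed before the perturbation is drawn.

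## 1 Introduction

Decision trees are among the most successful representations in machine learning, yet theory regards them as intractable. The best distribution-free algorithm for trees of size $n$ takes time $n^{O(\log n)}$ [11], and polynomial time is ruled out by cryptographic assumptions [3, 18]. Muggleton and Page [15] proposed that this gap arises because real targets are drawn from a prior rather than chosen by an adversary. They asked for positive and negative results for natural priors. They also pointed out the obstacle to negative results: a cryptographic problem may become easy when its distribution is changed.

Later work supports their proposal when the examples are well behaved. Jackson and Servedio [12] learn random trees under the uniform distribution. Kalai and Teng [13] learn all trees under perturbed product distributions, and Chandrasekaran and Klivans [7] learn juntas under perturbed Markov random fields. The common mechanism is that randomness creates low-order correlations from which the rest of the target can be built up (see also [1]).

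The same mechanism destroys the standard hard instance. Take a tree that computes a parity of $\log_2 n$ uniform attributes, and perturb its leaf values by $n^{-a}$. Every tested attribute then acquires an inverse-polynomial correlation with the label, and a polynomial sample reveals the tree. It is natural to ask whether perturbation makes trees learnable under *every* example distribution.

Existing negative results do not answer this question. The bounds of [3, 18] concern worst-case targets. Angluin et al. [2] prove statistical query lower bounds for random trees, but choose the example distribution after seeing the target, which U-learnability forbids. Daniely and Vardi [9] and Daniely, Srebro and Vardi [8] prove hardness for neural networks with random or perturbed weights, a much richer representation. In a tree the perturbation acts directly on the observed label. Moreover the learner's polynomial is chosen after $a$, so the learner can measure the perturbation accurately.

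This paper answers the question in the negative, assuming that learning parity with noise (LPN) requires time $2^{N^{1-o(1)}}$. Theorem 12 treats class probability trees [6] whose leaves are perturbed by $n^{-a}$. Theorem 14 and Corollary 15 treat Boolean trees in which any constant fraction below one half of the leaves is flipped at random. For these Boolean trees the result covers learners that tolerate classification noise of rate $1/2-1/\mathrm{poly}(n)$, and hence all efficient statistical query learners. To our knowledge these are the first such bounds, at constant error, for trees with perturbed leaves and an example distribution independent of the perturbation.

The proof has three ideas.

1. The examples are arranged in a hierarchy, so that products of few attributes lie in small linear spaces. Products of more attributes are protected by LPN at deeper levels.
2. The example distribution cannot cancel the new correlations, since it does not know them. Instead it carries a hidden random *mask* that drowns them. The mask creates higher-order correlations of its own, and these are masked in turn.
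3. The resulting data can be generated from noisy parities that depend on disjoint parts of the hierarchy. Such parities are obtainable from ordinary LPN samples.

Several tools are borrowed. Attributes that enumerate the values of a key block appear in [18]. Hashing structured equations to uniform LPN samples is used in [4]. Replacing weak leakage by rare revelation follows [10]. Lemma 5 is a standard fact about independence polynomials [17], and equation (2) is an instance of Rosenblatt's transformation [16].

Section 2 gives the model and Section 3 proves the main result. Section 4 lists what remains open. Section 5 extends the result to Boolean trees, and Section 6 concludes.

## 2 U-learnability model (perturbed trees)

### 2.1 Preliminaries

Examples are vectors in $\{\pm1\}^n$. A *class probability tree* is a decision tree with a value in $[-1,1]$ at each leaf. An example receives a random label $y\in\{\pm1\}$ whose mean is the value of the leaf it reaches. Throughout, $0<\eta\le1/8$ and $0<a\le1$ are constants.

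**Definition 1 (The distribution family $D_A$).** *For each sufficiently large $n$, and each base tree of depth at most $\log_2 n$ with leaf values $\pm(1-6\eta)$, the family $D_A$ contains one prior, with parameter $n$. This prior adds to each leaf value an independent uniform number in $[-n^{-a},n^{-a}]$.*

Every such target can be predicted with error $3\eta+o(1)$ by someone who knows it.

### 2.2 Protocol

A Teacher fixes a prior in the family and a distribution $D$ over examples, and reveals neither. A target is then drawn from the prior. The learner receives independent examples from $D$, labelled by the target, and outputs a hypothesis $h:\{\pm1\}^n\to\{\pm1\}$. Thus $D$ may depend on the base tree but not on the perturbation.

### 2.3 Definition of weak U-predictability

**Definition 2 (Weak U-predictability).** *A family is weakly U-predictable if there are a learner and constants $c,\epsilon>0$ with the following property. For all large $n$, every prior in the family with parameter $n$, and every $D$, the learner outputs with probability at least $\epsilon$ a hypothesis of error at most $1/2-\epsilon$. Both the learner and its hypothesis run in time $n^c$. The probability is over the target, the examples and the learner's coins.*

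**Remark 3.** This asks for much less than U-predictability [15] under all example distributions. For noisy labels we read the error bound of [15] as a bound on excess error, and we read its average-time bound as uniform over the families. Markov's inequality, applied to the error and to the time, then gives Definition 2.

An *LPN sample* in dimension $N$ is a pair $(g,\langle g,s_0\rangle+e)$. The secret $s_0\in\mathbb F_2^N$ is uniform and common to all samples. The row $g$ is uniform, and $e=1$ with probability $\eta$, independently for each sample. A *random sample* has a uniform second coordinate instead.

**Assumption 4.** *There is no $\delta>0$ for which a randomised algorithm, running in time $2^{N^{1-\delta}}$, distinguishes LPN samples from random samples with constant advantage for all large $N$.*

The Blum–Kalai–Wasserman algorithm [5] takes time $2^{O(N/\log N)}$.

## 3 Results for perturbed trees

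We begin with a tool. Let $W$ be the ordered vertex set of a finite graph, with a real weight $x_p$ at each vertex and closed neighbourhoods $\Gamma(p)$. For $U,X\subseteq W$ put

$$Z(U)=\sum_{I\subseteq U\text{ independent}}\ \prod_{p\in I}x_p,\qquad R(X)=\frac{Z(W\setminus X)}{Z(W)}.$$

A *chain* from $X$ is a sequence of vertices, each lying in $X$ or in the closed neighbourhood of an earlier one.

**Lemma 5 (Ratio bound).** *Suppose $|X|\le\Delta$, $|\Gamma(p)|\le\Delta$ and $|x_p|\le\theta$ for all $p$, where $4(j+2)\Delta\theta\le1$. Then every $Z(U)$ is positive. Moreover $R(X)$ is within $2((j+1)\Delta\theta)^{j+1}$ of*

$$1+\sum_{l=1}^{j}(-1)^l\sum x_{p_1}\cdots x_{p_l}.$$

*The inner sum is over at most $(l\Delta)^l$ chains from $X$, which do not depend on the weights.*

**Proof:** For $p\in U$ we have $Z(U)=Z(U\setminus p)+x_pZ(U\setminus\Gamma(p))$. We claim that $|Z(U)/Z(U\setminus p)-1|\le2\theta$. By induction on $|U|$, the ratio $Z(U\setminus\Gamma(p))/Z(U\setminus p)$ is positive and at most $(1-2\theta)^{-\Delta}\le2$, which proves the claim. It follows that $0<R(X')\le2$ whenever $|X'|\le(j+2)\Delta$.

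Deleting the members of $X$ one at a time gives

$$R(X)=1-\sum_{p\in X}x_p\,R\big(\{p'\in X:p'<p\}\cup\Gamma(p)\big).$$

Apply this identity $j+1$ times. Each application enlarges the sets by at most $\Delta$. □

### 3.1 The examples

Fix an integer $j\ge2$. Two larger constants $K$ and $L$ are chosen below. The LPN dimension $N$ tends to infinity. Put

$$q=\lfloor N^{1/(2(L+2)^2)}\rfloor,\qquad m=\lceil N/q\rceil,\qquad r=2^{-Km},\qquad k=5Km.$$

For $1\le h\le L$ put $\kappa_h=q^{L+2-h}$ and $\tau_h=2N/\kappa_h$, and let $\tau_0=0$. Then $\kappa:=\prod_h(\kappa_h+1)\le m$ and $\tau_L=o(m)$.

A quantity is *bounded* if it is at most a function of $j$ alone. It is *moderate* if it is at most $2^{Cm}$ for large $N$, with $C$ bounded. These bounds will not depend on $K$ or $L$. We can therefore take $K$ larger than every exponent $C$ that occurs, so that a moderate multiple of $r$ is $o(1)$. We then take $L$ even, at least $6Kj$, and much larger than every bounded quantity that occurs. Constants in $O(\cdot)$ may depend on $j$, $K$ and $L$.

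**Definition 6 (The hierarchy).** *The hierarchy is the complete $2^m$-ary tree of height $L$. Its leaves are called points. Each node $\sigma$ of depth $h\ge1$ has independent uniform shares $w_i^\sigma\in\mathbb F_2^{\kappa_h}$, one for each $i\in[k]$. Write $\bar w=(1,w)$. If the path to the point $z$ is $z^1,\dots,z^L$, put*

$$v_i(z)=\bar w_i^{z^1}\otimes\cdots\otimes\bar w_i^{z^L}\in\mathbb F_2^\kappa .$$

*The example $x(z)$ has the attribute $(-1)^{\langle v_i(z),t\rangle}$ for each $i\in[k]$ and $t\in\mathbb F_2^\kappa$.*

A *key* $s=(s_1,\dots,s_k)$ picks out the attributes $b_i(z)=(-1)^{\langle v_i(z),s_i\rangle}$. Write $\chi_A(z)=\prod_{i\in A}b_i(z)$. The target will be the complete tree that tests $b_1,\dots,b_k$, with leaf values given by a table $P:\{\pm1\}^k\to[-1,1]$.

We need short names for products of the $\chi_A(z)$. The names must make sense before the shares are drawn.

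**Definition 7 (Items and sites).**

- *An item consists of an anchor, which is a node of some depth $e\ge1$, a set $A\subseteq[k]$, and a constant in $\mathbb F_2^{\kappa_h}$ for each $i\in A$ and each $h>e$. It is light if $|A|<\tau_e$.*
- *The vector of an item lies in $(\mathbb F_2^\kappa)^k$. Blocks outside $A$ are zero. Block $i\in A$ is the tensor product of Definition 6, formed from the shares on the path to the anchor followed by the constants.*
- *A list $\phi$ of items has vector $v(\phi)$, the sum of their vectors, and character $\chi(\phi)=(-1)^{\langle v(\phi),s\rangle}$.*
- *A site is a list together with a home, which is a node $\sigma$ of some depth $h$ such that no anchor is deeper than $h+1$. Its footprint consists of $\sigma$ and all nodes of depth at least $h$ on the paths from the root to the anchors.*
- *The weight of a site is the number of blocks in which the items anchored at $\sigma$ or its children have nonzero sum. The site is valid if its weight is at least $\tau_h$.*

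For example, $\chi_A(z)$ is the character of the item with anchor $z$ and set $A$.

Say that a node $\nu$ is *near* $\sigma$ if its distance from the path between the root and $\sigma$ is bounded. We use four facts.

- **(G1)** Moderately many nodes are near a given node, and each node anchors moderately many light items. Indeed there are $2^{o(m)}$ choices of $A$, and the constants have at most $\tau_e\sum_{h>e}\kappa_h\le4m$ bits.
- **(G2)** Nearness is transitive.
- **(G3)** If $\nu$ and $\sigma$ are near $z$, and $\nu$ is at most one level deeper than $\sigma$, then $\nu$ is near $\sigma$. To see this, consider the last common node of the paths to $\sigma$ and $z$. Either $\nu$ leaves the path to $z$ above that node, or $\nu$ is a bounded distance below it.
- **(G4)** If $\nu$ is near $\sigma$ and at most a bounded number of levels higher, then its distance from $\sigma$ is bounded.

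A *light site* is a site with boundedly many items, all light and all anchored near its home. By (G1) and (G4), its footprint has bounded size and diameter, and each node lies in the footprints of moderately many light sites.

**Lemma 8 (Finding a home).** *Given the shares, any list of light items can be rewritten as a valid site with the same vector and the same number of items, all light. Its home and anchors lie on the paths from the root to the original anchors. (The empty list has the root as its home.)*

**Proof:** Let $\sigma$, of depth $h$, be the parent of a deepest anchor. If the list has weight at least $\tau_h$ at $\sigma$, take $\sigma$ as its home. This always succeeds at the root.

Otherwise the items anchored at $\sigma$ or its children sum to zero outside a set of fewer than $\tau_h$ blocks. Intersect their sets $A$ with this set. Move their anchors to $\sigma$, writing the children's shares as constants. The vector is unchanged, the items are light, and the total depth of the anchors has decreased. Repeat. □

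**Lemma 9 (Disjoint sites from LPN).** *Let a collection of sites with pairwise disjoint footprints be given, each with boundedly many items. From LPN samples one can generate, in time $2^{O(m)}$, all the shares and one sign for each valid site in the collection whose home is not the root. Up to $o(1)$ in total variation the following holds. There is a key $s$ whose distribution does not depend on the collection, the shares are uniform and independent of $s$, and each sign is $\chi(\phi)$ flipped independently with probability $\eta$. From random samples the same procedure gives independent uniform signs.*

**Proof:** Choose a uniform matrix $G\in\mathbb F_2^{N\times k\kappa}$ and let $s=G^{\mathsf T}s_0$. Draw uniformly the shares of all nodes that are not homes. Then visit the homes in order of depth.

When the home $\sigma$ of a site $\phi$ is reached, every other share on which $v(\phi)$ depends is known. This is because such a share belongs either to a shallower node or to the footprint of $\phi$, which contains no other home. So $v(\phi)$ is a known affine function of the shares of $\sigma$.

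Let $\sigma$ have depth $h\ge1$. In block $i$ the linear part of this function is

$$w_i\mapsto\bar w_i^{\sigma^1}\otimes\cdots\otimes\bar w_i^{\sigma^{h-1}}\otimes(0,w_i)\otimes y_i .$$

Here $y_i$ is the sum of the remaining tensor factors of the items anchored at $\sigma$ or its children. Every $\bar w$ is nonzero, so the weight of the site is the number of $i$ with $y_i\neq0$. In particular the weight is already known. If the site is invalid, draw the shares of $\sigma$ uniformly.

If the site is valid, the linear part has rank at least $\kappa_h\tau_h=2N$. Fail unless its composition with $G$ is onto $\mathbb F_2^N$. Take a fresh sample $(g,\ell)$, choose the shares of $\sigma$ uniformly subject to $Gv(\phi)=g$, and output $(-1)^\ell$. This sign is correct up to the noise, since $\langle g,s_0\rangle=\langle v(\phi),s\rangle$.

Until a failure occurs, the procedure is identical to one that draws all shares uniformly and independently of $G$ and $s_0$. In that experiment each site fails with probability at most $2^{N-2N}$. There are $2^{O(m)}$ sites and $m=o(N)$. □

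### 3.2 The mask

Write $P=\sum_A\hat P(A)\prod_{i\in A}b_i$, and put $\alpha=\hat P([k])$ and $\bar A=[k]\setminus A$. Call $P$ *admissible* if

$$\alpha>0,\qquad |\hat P(A)|\le r^2\alpha\ \text{ for } A\ne[k],\qquad \sum_A|\hat P(A)|\le1-4\eta .$$

For $A\ne[k]$ put $\zeta_A=\hat P(A)/(r^2\alpha)\in[-1,1]$.

Given numbers $M_z\in[-1/2,1/2]$, a *trial* proceeds as follows. Draw a uniform point $z$ and accept it with probability $(1+M_z\chi_{[k]}(z))/2$. If it is accepted, draw its label $y$ from the target. Otherwise put $y=0$. Accepted trials are independent labelled examples from a distribution $D$ determined by the shares, the key and the $M_z$.

Given $z$, the probability of $y=\pm1$ is

$$\tfrac14(1+M_z\chi_{[k]})(1+yP)=\tfrac14\big[1+y\alpha\Lambda_z(M_z)+H_z(y,M_z)\big],\tag{1}$$

where the light and heavy parts are

$$\Lambda_z(M)=M+r^2\sum_{|A|<\tau_L}\zeta_A\chi_A(z)+r^2M\sum_{0<|A|<\tau_L}\zeta_{\bar A}\chi_A(z),$$

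$$H_z(y,M)=\sum_{|A|\ge\tau_L}\chi_A(z)\Big[y\hat P(A)+M\big(y\hat P(\bar A)+1_{A=[k]}\big)\Big].$$

The heavy part can be simulated with one LPN sample at $z$. The light part is the information leaked by the perturbation, and the $M_z$ must hide it.

The $M_z$ will be functions of an ordered list of real *variables* $\mu_p$. Write $u_p=\tanh\mu_p$. Each variable has a valid light site $\phi_p$, whose home, depth and footprint we also attribute to the variable. Each also has a *label* $\lambda_p$. This is a monomial of bounded degree in the $\zeta_A$ and in the $\mu_{p'},u_{p'}$ of earlier variables that are no deeper than $p$. Inside labels, $\mu_{p'}$ is clipped to $[-m^2,m^2]$.

Join two variables when their footprints meet, and give $p$ the weight $x_p=r\lambda_p\chi(\phi_p)u_p$. Let $R_p$ be the ratio of Lemma 5 for removing the neighbours of $p$ from the set of variables that precede $p$. Put $\varepsilon_p=r\lambda_p\chi(\phi_p)R_p$ and

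$$u_p^*=u_p-\tfrac12\varepsilon_p(1-u_p^2),\qquad
\mu_p^*=\operatorname{artanh}u_p^*=\mu_p+\tfrac12\ln\frac{1-\varepsilon_p(1-u_p)/2}{1+\varepsilon_p(1+u_p)/2}.\tag{2}$$

If $u_p$ has density $(1+\varepsilon_pu)/2$ on $[-1,1]$, then $u_p^*$ is uniform. The true distribution will use $\mu^*$. The simulator will know only $\mu$.

A *term near $z$* is a product $c\lambda\chi(\phi)$. Here $c$ is a number of moderate magnitude, $\lambda$ is a monomial of bounded degree in the $\zeta_A,\mu_p,u_p$, and $\phi$ is a list of boundedly many light items. All anchors of $\phi$, and all homes of variables in $\lambda$, must be near $z$.

**Lemma 10 (The mask).** *From the shares alone one can compute the following in time $2^{O(m)}$.*

1. *A list of variables, all of depth at most $L-3$. Each node is the home of moderately many of them, and each $\lambda_p\chi(\phi_p)$ is a term near the home of $p$.*
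2. *For each point $z$, a polynomial $M_z(\mu)=\sum_{e=1}^{j-1}r^eQ_{z,e}$. Each $Q_{z,e}$ is a sum of moderately many terms near $z$ that involve neither $\zeta$ nor any character.*
3. *For each point $z$, a set $\mathcal D_z$ of moderately many direct terms $r^{e_d}c_d\lambda_d\chi(\phi_d)$. Here $2\le e_d\le j$, the term $c_d\lambda_d\chi(\phi_d)$ is near $z$, and $\phi_d$ is a valid light site of depth at least $L-e_d$.*

*Let $R_d$ be the ratio for removing, from the set of all variables, those whose footprints meet that of $\phi_d$. For every key, whenever all $|\zeta_A|\le1$ and all $|\mu_p|\le m^2$, the quantity*

$$E_z=\Lambda_z\big(M_z(\mu^*)\big)-M_z(\mu)-\sum_{d\in\mathcal D_z}r^{e_d}c_d\lambda_d\chi(\phi_d)R_d\tag{3}$$

*is at most a moderate multiple of $r^{j+1}$ in magnitude. To the same accuracy, $M_z(\mu^*)$ equals a computable sum $\tilde M_z$ of moderately many terms near $z$, each multiplied by a positive power of $r$, with no anchor deeper than $L-2$.*

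**Proof:** Treat $r$ as a free parameter in $[0,2^{-Km}]$. We first control Taylor expansions in $r$, and then remove the coefficients of $E_z$ one order at a time.

*Expansions.* Call a function *tame at $z$* if it is within a moderate multiple of $r^{j+1}$ of a polynomial of degree $j$ in $r$ whose coefficients are sums of moderately many terms near $z$. Sums of moderately many tame functions are tame, and so are products of boundedly many.

Suppose that properties 1–3 hold. The graph on the variables has moderate degree, and every weight is $r$ times a term of moderate magnitude. A chain of length at most $j$ stays within bounded distance of its start. By Lemma 5 and (G2), $R_d$ is tame at $z$ for $d\in\mathcal D_z$, and so is $R_p$ whenever $p$ is near $z$.

Expanding the logarithm in (2) shows that $\mu_p^*$ and $u_p^*$ are tame as well, and that

$$\mu_p^*=\mu_p-\tfrac r2\lambda_p\chi(\phi_p)+(\text{higher powers of }r).\tag{4}$$

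Hence $M_z(\mu^*)$ and $E_z$ are tame. The Taylor polynomial of $M_z(\mu^*)$ is the required $\tilde M_z$, since its items all come from sites of variables. It remains to make the Taylor polynomial of $E_z$ vanish.

*Construction.* Start with no variables, no direct terms and $M_z=0$. The coefficients of $r^0$ and $r^1$ in $E_z$ are then zero. For $e=2,\dots,j$ perform the following round, for all points simultaneously.

Write the coefficient of $r^e$ in $E_z$ as a sum of terms, and give each a home by Lemma 8. By (G3) the resulting sites are light. Call these terms *pending*.

If a pending term has a home of depth at least $L-e$, put it in $\mathcal D_z$ with $e_d=e$. Since $R_d$ has constant coefficient $1$, this removes the term from the coefficient of $r^e$.

If its home has depth $h<L-e$, write the term as $c\,\lambda F\chi(\phi)$. Here $F$ collects the factors that belong to variables deeper than $h$, and $\lambda$ collects all other factors. Append a new variable $p$ with site $\phi$ and label $\lambda$, and add $2c\mu_pF$ to $Q_{z,e-1}$. All currently pending terms with the same site and label share this variable, even if they belong to different points. By (4), the coefficient of $r^e$ in $E_z$ changes by

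$$-c\,\lambda F\chi(\phi)\;-\;c\,\mu_p\sum_{p'}\lambda_{p'}\chi(\phi_{p'})\,\frac{\partial F}{\partial\mu_{p'}},$$

where $\partial u_{p'}/\partial\mu_{p'}=1-u_{p'}^2$. The first summand cancels the pending term. The others, with sites $\phi_{p'}$, form the next generation of pending terms, and they are treated in the same way.

*Termination.* Consider the new term that arises from $p'$. The variable $p$ is shallower than $p'$, and no variable in $\lambda_{p'}$ is deeper than $p'$. So the variables of this term that are deeper than $p'$ form a proper subset of those of $F$. The number of generations is therefore bounded.

*No other effect.* New variables are placed last, so the old $\mu_p^*$ do not change. The new part of $M_z$ enters the last sum in $\Lambda_z$ only at order $e+1$.

New variables can change $R_d$ for an old direct term $d$. However, the footprint of $d$ lies at depth at least $L-e_d$, and every footprint spans at most two levels. So the $l$-th variable of a chain from it has depth at least $L-e_d-l$. A new variable has depth at most $L-e-1$, and hence occurs only when $l\ge e-e_d+1$. The resulting change in $E_z$ has order at least $e_d+l\ge e+1$.

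Thus after the round all coefficients up to that of $r^e$ vanish.

*Counting.* A generation multiplies the number of terms by a bounded factor, and increases degrees and distances by bounded amounts. By (G3), the site and label of a new variable are near its home. The label uses only variables from earlier generations or rounds. By (G1) and induction, a generation therefore creates moderately many variables at each home.

There are boundedly many generations in all, so properties 1–3 persist with bounds that depend only on $j$. The $\zeta_A$ and the key were used only as symbols. □

The *true experiment* can now be stated. Draw uniform shares and independent uniform $u_p^*\in[-1,1]$. Put $M_z=M_z(\mu^*)$, clipped to $[-1/2,1/2]$, and run independent trials. The distribution $D$ in this experiment does not depend on $P$.

### 3.3 The simulation

Fix the bounds in the definition of a light site to be those reached in Lemma 10. For a point $z$, let $\Phi_z$ be the set of all lists of light items that meet the bounds of Lemma 10 for $\tilde M_z$, including the empty list. This set has moderate size and does not depend on the shares.

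For $|A|\ge\tau_L$ and $\phi\in\Phi_z$, the *heavy site* $(z,A,\phi)$ has home $z$ and consists of $\phi$ together with the item that has anchor $z$ and set $A$. It is always valid and its footprint is $\{z\}$. Collecting summands by site, write

$$H_z(y,\tilde M_z)=\sum_{f}c_f(y)\chi(f),$$

where $f$ ranges over the heavy sites at $z$. The coefficients depend on $P$ and $\mu$ but not on the key.

> **The simulator**
>
> **Input:** An admissible table $P$, a number $T\le r^{-j}$, and a source of samples.
> **Output:** A sequence $(x(z_1),y_1),\dots,(x(z_T),y_T)$.
>
> 1. Each node independently nominates at most one site whose footprint contains it. An inner node nominates a uniform light site. A point $z$ does one of the following, or nothing.
>    - It nominates $(z,A,\emptyset)$ with probability $|\hat P(A)|/(1-3\eta)$.
>    - It nominates $(z,A,\phi)$ with probability $\eta\,(|\hat P(\bar A)|+1_{A=[k]})/(4|\Phi_z|)$.
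>    - It nominates a uniform light site with total probability $\eta/2$.
> 2. Select the sites nominated by every node of their footprint. Obtain shares and signs for them by Lemma 9. Give a uniform sign to a selected site whose home is the root.
> 3. Compute the objects of Lemma 10. The *users* of a light site are the variables and direct terms that have this site. A heavy site is its own only user. Activate one uniform user of each selected site that has users.
> 4. For an active user $o$, let $\xi_o$ be the sign of its site divided by $(1-2\eta)\pi_o$. Here $\pi_o$ is the product of the nomination probabilities of the site, divided by its number of users. For all other users put $\xi_o=0$.
> 5. Draw the $u_p$ in order, with densities $(1+r\lambda_p\xi_pu)/2$. Abort if some $|\mu_p|>m^2$.
> 6. For each trial draw a uniform point $z$. Output $x(z)$ with $y=\pm1$ with probability
> $$\tfrac14\Big[1+y\alpha\Big(M_z(\mu)+\sum_{d\in\mathcal D_z}r^{e_d}c_d\lambda_d\xi_d\Big)+\sum_fc_f(y)\xi_f\Big],$$
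> and with $y=0$ otherwise.

*Figure 1: The simulator.*

**Theorem 11 (Simulation).** *The simulator runs in time $2^{O(m)}$ and has the following properties.*

1. *Given LPN samples, its output is within $o(1)$ in total variation of $T$ trials of the true experiment, for a random key independent of $P$.*
2. *Given random samples, with probability $1-o(1)$ the following holds. Conditioned on everything except the signs of heavy sites and the final draws of the $y_t$, the $y_t$ are independent and have means $o(\alpha)$.*

**Proof:** We treat the running time first and then correctness.

**Time complexity.** There are $2^{O(m)}$ nodes, sites, variables and trials. Computing with $m^3$ bits of precision changes the output by $o(1)$ in total variation.

**Correctness.** *The probabilities are legitimate.* The nomination probabilities at a point sum to at most $(1-4\eta)/(1-3\eta)+\eta\le1$. For a user of a light site, $1/\pi_o$ is moderate. So the densities in step 5 are positive, and the bracket multiplying $y\alpha$ in step 6 is $o(1)$.

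At most one heavy site is selected at a point, and it contributes at most $(1-3\eta)/(1-2\eta)+o(1)<1$ in magnitude. Both probabilities in step 6 therefore lie in $[0,1/2]$. Step 5 aborts with probability at most $2^{O(m)}e^{-2m^2}$.

*The points are far apart.* The probability that two of the $z_t$ share an ancestor at depth $L/2$ is at most $T^22^{-Lm/2}=o(1)$. Fix points for which this does not happen.

Part 2 now follows. The signs of heavy sites are independent and uniform, and each is used in at most one trial.

*The law of the variables.* For part 1, Lemma 9 lets us assume that the shares are uniform and that the signs are independent noisy characters. We may assume this for a site at the root too. Its sign affects the density of at most one variable, and changes it by $o(1)$.

Fix the key and the shares. Two users whose footprints meet are never both active. Users with disjoint footprints are activated independently. Hence, for any set $I$ of users,

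$$\mathbb E\prod_{o\in I}\xi_o=
\begin{cases}\prod_{o\in I}\chi(\phi_o)&\text{if their footprints are pairwise disjoint,}\\0&\text{otherwise.}\end{cases}\tag{5}$$

By (5), the density of the variables up to $p$, relative to the uniform distribution on the $u$'s, is $Z(\{p':p'\le p\})$. The conditional density of $u_p$ given the earlier variables is therefore $(1+\varepsilon_pu)/2$. By (2), the $u_p^*$ are independent and uniform, as in the true experiment. We may thus couple the two experiments so that they have the same $\mu^*$.

*The law of the labels.* Condition on $\mu$, with all $|\mu_p|\le m^2$, and on the outcomes of the trials before trial $t$. We compute the probability of the next outcome by (5).

The footprint $\{z_{t'}\}$ of a heavy site meets no footprint that belongs to a variable or to another trial. So each $\xi_f$ may be replaced by $\chi(f)$. An earlier trial with outcome $0$ then contributes a constant factor, because its direct terms cancel.

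An earlier trial at $z'$ with outcome $y'=\pm1$ contributes a constant times

$$1+\sum_{d\in\mathcal D_{z'}}\frac{y'\alpha r^{e_d}c_d\lambda_d}{B}\,\xi_d,\qquad
B=1+y'\alpha M_{z'}(\mu)+H_{z'}(y',\tilde M_{z'})\ge4\eta-o(1).$$

Its effect is to add the members of $\mathcal D_{z'}$ to the graph of variables. They have weights $y'\alpha r^{e_d}c_d\lambda_d\chi(\phi_d)/B$. They are joined to one another and to the variables whose footprints they meet. The degrees remain moderate, and the weights remain moderate multiples of $r$.

Writing $z=z_t$, the conditional probability of $y_t=y$ is therefore

$$\tfrac14\Big[1+y\alpha\Big(M_z(\mu)+\sum_{d\in\mathcal D_z}r^{e_d}c_d\lambda_d\chi(\phi_d)R'_d\Big)+H_z(y,\tilde M_z)\Big],\tag{6}$$

where $R'_d$ is the ratio in the enlarged graph.

By (G4), a chain of length at most $j$ from the footprint of $d$ stays within bounded distance of $z$. The added vertices lie within bounded distance of other sampled points, so the chain cannot reach them. Setting their weights to zero turns $R'_d$ into $R_d$. By Lemma 5, the two ratios differ by at most a moderate multiple of $r^{j+1}$.

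Lemma 10 now shows that (6) differs from the true probability (1), at $M_z=M_z(\mu^*)$, by at most a moderate multiple of $r^{j+1}$. No clipping occurs, because $M_z(\mu^*)=o(1)$. Summed over $T\le r^{-j}$ trials, the difference is $o(1)$. □

### 3.4 The negative result

**Theorem 12 (Hardness under $D_A$).** *Under Assumption 4, the family $D_A$ is not weakly U-predictable, for any fixed $0<a\le1$.*

**Proof:** Suppose that a learner satisfies Definition 2 with constants $c$ and $\epsilon$. Take $j=\lceil6c/a\rceil+14$, which fixes $K$ and $L$. Put $n=2^{\lceil6Km/a\rceil}$, so that $r^6/2\le n^{-a}\le r^6$. We have $k\le\log_2n$ and $k2^\kappa\le n$. Pad the examples to length $n$ with constant attributes.

Let $P$ be the table $(1-6\eta)\prod_ib_i$, perturbed as in Definition 1. Each Fourier coefficient moves by at most $r^6$, and $2^kr^6=r$. So $P$ is admissible.

The distinguisher draws $P$ and simulates $T=\lceil5n^c\rceil+\lceil m/\alpha^2\rceil\le r^{-j}$ trials. It runs the learner on the accepted trials among the first $\lceil5n^c\rceil$ and obtains $h$. It answers "LPN" if the average of $y_th(x(z_t))$ over the remaining trials is at least $\epsilon\alpha/4$. It answers "random" otherwise, and also if any step fails or exceeds its time bound.

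Suppose that the samples are LPN samples. By Theorem 11 we may analyse the true experiment. There the base tree and $D$ are independent of the perturbation, so Definition 2 applies. Each trial is accepted with probability at least $1/4$, so with probability $1-o(1)$ the learner has enough examples. With probability at least $\epsilon-o(1)$ it outputs $h$ with $\mathbb E_D[hP]\ge2\epsilon\ge2\epsilon\alpha$. Each test product then has mean at least $\epsilon\alpha/2$. By Chebyshev's inequality the distinguisher answers "LPN" with probability at least $\epsilon-o(1)$.

Suppose that the samples are random. By part 2 of Theorem 11, the test products are conditionally independent with means $o(\alpha)$. So the answer is "LPN" with probability $o(1)$.

The total time is $2^{O(m)}$. For large $N$ this is at most $2^{N^{1-\delta}}$ with $\delta=1/(3(L+2)^2)$, contradicting Assumption 4. □

The proof uses only the size of the perturbation. It applies to any efficiently samplable perturbation of magnitude at most $n^{-a}$, and it applies even if the learner is told the perturbed table.

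**Example 13.** *Take $\eta=1/400$ and $a=1/100$. For large $n$ every target in $D_A$ can be predicted with error below $1\%$. Under Assumption 4, no polynomial-time learner achieves error $49\%$, even with probability $1\%$, for all base trees and all example distributions.*

## 4 Directions for Further Research

Theorem 12 rules out every polynomial but gives no explicit superpolynomial bound, because the constants in Lemma 10 grow rapidly with $j$. A more economical mask should give one.

Both theorems of this paper use noisy labels. In neither does the perturbation change a conditional label probability by a constant amount. The reason is that step 6 of the simulator requires $\sum_A|\hat P(A)|<1$. We have not proved hardness for noise-free Boolean trees against arbitrary learners.

The mask also relies on a base tree to which the example distribution can be tuned. The argument says nothing about trees whose labels are entirely random.

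## 5 Extension to Boolean trees

Fix $0\le\omega<1/2$. Let $D_B$ be the family of priors that start from a Boolean tree of depth at most $\log_2n$ and flip each leaf label independently with probability $\omega$. Error is now measured against the resulting Boolean target.

**Theorem 14 (Hardness under $D_B$ with noise).** *Under Assumption 4, the family $D_B$ is not weakly U-predictable from examples with random classification noise of rate $(1-n^{-a})/2$, for any fixed $0<a\le1$.*

**Proof:** Use the parameters of Theorem 12. Let $F$ be the table $\prod_ib_i$ after the flips. The noisy labels have mean $P=n^{-a}F$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every $\hat F(A)$ is within $k2^{-k/2}=kr^{5/2}$ of its expectation $(1-2\omega)1_{A=[k]}$. By Parseval's identity, $\sum_A|\hat P(A)|\le n^{-a}2^{k/2}=o(1)$. So $P$ is admissible, and $(1-2\omega)r^6/4\le\alpha\le n^{-a}$. In particular $T\le r^{-j}$ still holds.

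A hypothesis of error at most $1/2-\epsilon$ has $\mathbb E_D[hP]\ge2\epsilon n^{-a}\ge2\epsilon\alpha$. The rest of the proof of Theorem 12 is unchanged. □

**Corollary 15.** *Under Assumption 4, no statistical query algorithm weakly U-predicts the noise-free family $D_B$ in polynomial time, using queries evaluable in polynomial time and of inverse-polynomial tolerance.*

**Proof:** This is Kearns's simulation [14]. A bounded query has the form $g_0(x)+yg_1(x)$. Under the noise of Theorem 14, the quantity $g_0(x)+n^ayg_1(x)$ is an unbiased estimate of its noise-free mean, and it has polynomial range. Polynomially many examples therefore answer all the queries with probability $1-o(1)$. □

## 6 Conclusion

A prior over targets was proposed as the explanation of why rich representations are learnable in practice. For decision trees, a small random perturbation of the target does remove the familiar hard instances. Assuming that noisy parity is nearly exponentially hard, it does not remove them all. An example distribution chosen in ignorance of the perturbation can still hide it from any given polynomial-time learner. A positive account of tree learning must therefore assume more, about either the prior or the examples.

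## References

[1] E. Abbe, E. Boix-Adserà, M. Brennan, G. Bresler, and D. Nagaraj. The staircase property: how hierarchical structure can guide deep learning. In *NeurIPS*, 2021.

[2] D. Angluin, D. Eisenstat, L. Kontorovich, and L. Reyzin. Lower bounds on learning random structures with statistical queries. In *ALT*, 2010.

[3] B. Applebaum, B. Barak, and A. Wigderson. Public-key cryptography from different assumptions. In *STOC*, 2010.

[4] K. Bangachev, G. Bresler, S. Tiegel, and V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. In *STOC*, 2025.

[5] A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50(4):506–519, 2003.

[6] W. Buntine. *A Theory of Learning Classification Rules*. PhD thesis, University of Technology, Sydney, 1990.

[7] G. Chandrasekaran and A. Klivans. Learning juntas under Markov random fields. Preprint, 2025.

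[8] A. Daniely, N. Srebro, and G. Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. In *NeurIPS*, 2023.

[9] A. Daniely and G. Vardi. Hardness of learning neural networks with natural weights. In *NeurIPS*, 2020.

[10] A. Duc, S. Dziembowski, and S. Faust. Unifying leakage models: from probing attacks to noisy leakage. In *EUROCRYPT*, 2014.

[11] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 82(3):231–246, 1989.

[12] J. Jackson and R. Servedio. Learning random log-depth decision trees under the uniform distribution. *SIAM Journal on Computing*, 34(5):1107–1128, 2005.

[13] A. Kalai and S.-H. Teng. Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933, 2008.

[14] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

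[15] S. Muggleton and C. D. Page Jr. A learnability model for universal representations. Technical Report PRG-TR-3-97, Oxford University Computing Laboratory, 1997.

[16] M. Rosenblatt. Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23(3):470–472, 1952.

[17] A. Scott and A. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics*, 118:1151–1261, 2005.

[18] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
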